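# OPTIMAL SMOOTHING OF FIRST KIND INTEGRAL EQUATIONS WITH NONNEGATIVE CONSTRAINTS: A PROOF WITHOUT DERIVATIVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the theorem of Butler, Reeds and Dawson on the choice of smoothing for nonnegative, $L^2$-regularized estimates from finitely many noisy data. The theorem locates the minimum of their auxiliary error function $H(\alpha)$. All three of its cases are obtained from one application of the Cauchy–Schwarz inequality and two elementary limits. Nothing is differentiated, and the kernel functions need only be square integrable.

## 1. Introduction.

Regularized solution of an integral equation of the first kind requires a rule for the amount of smoothing. Butler, Reeds and Dawson (1981), hereafter BRD, obtained a rule for nonnegative solutions by minimizing a computable substitute for the square error. This paper gives (a) a self-contained proof of their main result (their Theorem 4), and (b) as a by-product, the exact sense in which the substitute bounds the error when the noise does not exceed its nominal length.

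**1.1. The problem.** Let $k=(k_1,\dots,k_N)$, where the $k_i$ are real functions in $L^2(D)$, and let

$$Kf=\int_D k(x)f(x)\,dx .$$

We write a dot for the inner product in $R^N$, $\langle\cdot,\cdot\rangle$ for that in $L^2$, and $\|\cdot\|$ for either norm. The operator $K$ is bounded, and $Kf\cdot c=\langle f,k\cdot c\rangle$. Let $C$ be the set of functions in $L^2$ that are nonnegative almost everywhere.

Fix a data vector $g\in R^N$ and a noise level $\delta=\sigma\sqrt N>0$. For $\alpha>0$, the estimate $f_\alpha$ is the minimizer of

$$\|g-Kf\|^2+\alpha\|f\|^2,\qquad f\in C. \tag{1}$$

Put

$$c_\alpha=\frac{g-Kf_\alpha}{\alpha},\qquad \rho(\alpha)=\|g-Kf_\alpha\|=\alpha\|c_\alpha\|. \tag{2}$$

BRD choose $\alpha$ to minimize

$$H(\alpha)=\|f_\alpha\|^2-2g\cdot c_\alpha+2\delta\|c_\alpha\|. \tag{3}$$

(Their matrix form of $H$ is reconciled with (3) in §2.) They show that the minimum occurs where $\rho(\alpha)=\delta$, except that it is at $\alpha=0$ if $\delta$ is too small and at $\alpha=\infty$ if $\delta$ is too large.

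**1.2. Earlier work.** The proof in BRD computes $H'$ and the derivative of $\rho^2$. Because the set on which $f_\alpha$ is positive moves with $\alpha$, this calls for an appendix that follows the roots of $k\cdot c$ by the implicit function theorem, for smooth and strictly sign regular kernels. We know of no other proof of the constrained theorem. An unconstrained counterpart, which we cite from memory, is proved by differentiation in Groetsch (1984).

The rule $\rho(\alpha)=\delta$ is the discrepancy principle of Phillips (1962) and Morozov (1966). The monotonicity, continuity and limits of $\rho$ are classical. Bonnefond and Maréchal (2014) derive the principle by maximizing a Lagrange dual function, which is different from $-H$.

The closest antecedent of our argument is Lemma 2 of Hoang and Ramm (2009). For regularized monotone equations, they compare two parameter values and use Cauchy–Schwarz to show that the norms of the solution and the residual move in opposite directions. Our inequality (9), and the deduction of monotonicity from it, correspond to their lemma with $c_\alpha$ as the unknown. They do not consider $H$.

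**1.3. Plan of the proof.** We compare $H(\alpha)$ with an arbitrary nonnegative function $h$, by an inequality of the familiar weak duality type in which the quadratic remainder is kept. We then take $h$ to be the estimate at a second level of smoothing. This traps $H(\beta)-H(\alpha)$ between two products. The main observation is that this single two-sided bound gives the monotonicity of $\|c_\alpha\|$, the monotonicity and continuity of $\rho$, and the shape of $H$. Beyond elementary analysis, we use only the projection theorem in Hilbert space.

## 2. The estimate at a fixed level of smoothing.

The form of $f_\alpha$ is due to BRD. We include a proof so that nothing need be taken from their paper.

**THEOREM 1.** *For each $\alpha>0$, (1) has a unique minimizer, and*

$$f_\alpha=\max(0,k\cdot c_\alpha)\quad\text{a.e.} \tag{4}$$

*Proof.* The projection theorem (Brezis (2011, Theorem 5.2)) states that if $A$ is a nonempty closed convex subset of a real Hilbert space, then every point $z$ has a unique nearest point $p\in A$, and $\langle z-p,a-p\rangle\le0$ for all $a\in A$. Apply it in $R^N\times L^2$ to $z=(g,0)$ and $A=\{(Kf,\sqrt\alpha f):f\in C\}$, which is closed and convex because $C$ is and $K$ is bounded and linear. We obtain a unique minimizer $f_\alpha$ and, with $u=k\cdot c_\alpha$,

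$$\langle u-f_\alpha,\;h-f_\alpha\rangle\le0\qquad\text{for all }h\in C.$$

Split $u=u_+-u_-$ into its positive and negative parts and take $h=u_+$. The inequality becomes $\|u_+-f_\alpha\|^2+\langle u_-,f_\alpha\rangle\le0$. Both terms are nonnegative, so $f_\alpha=u_+$. ∎

BRD express $H$ through the positive semidefinite matrix $M_{ij}=\int_{k\cdot c_\alpha>0}k_ik_j\,dx$ and through $T=(M+\alpha I)^{-1}$. By (4), $Kf_\alpha=Mc_\alpha$ and $\|f_\alpha\|^2=c_\alpha\cdot Mc_\alpha$. Then (2) gives $c_\alpha=Tg$, so that, with $\dagger$ for the transpose,

$$H(\alpha)=g^\dagger TMTg-2g^\dagger Tg+2\sigma\sqrt N\|c_\alpha\| .$$

This is their equation (13). The matrices will not be needed again.

## 3. The optimal level of smoothing.

**3.1. A comparison inequality.** The proof rests on the following estimate.

**THEOREM 2.** *For every $\alpha>0$ and $h\in C$,*

$$H(\alpha)+\|h\|^2\;\ge\;\|f_\alpha-h\|^2+2\bigl(\delta-\|g-Kh\|\bigr)\|c_\alpha\|, \tag{5}$$

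*with equality when $h=f_\alpha$.*

*Proof.* Since $k\cdot c_\alpha\le f_\alpha$ and $h\ge0$, the Cauchy–Schwarz inequality gives

$$g\cdot c_\alpha=\langle h,k\cdot c_\alpha\rangle+(g-Kh)\cdot c_\alpha\;\le\;\langle h,f_\alpha\rangle+\|g-Kh\|\,\|c_\alpha\| .$$

For $h=f_\alpha$ this is an equality, by (4) and (2). Substitute it into (3). ∎

**3.2. The minimum of $H(\alpha)$.** Let

$$d=\inf_{h\in C}\|g-Kh\|.$$

In the notation of BRD, $d=\|g-g^*\|$, where $g^*$ is the point nearest to $g$ in the closure of $K(C)$. Values of $H$ at $0$ and $\infty$ are understood as limits, possibly infinite.

**THEOREM 3** (BRD, Theorem 4). *Let $k_1,\dots,k_N\in L^2(D)$, $g\in R^N$ and $\delta=\sigma\sqrt N>0$.*

(a) *If $\|g\|>\delta$ and $d<\delta$, the equation*

$$\alpha=\frac{\sigma\sqrt N}{\|c_\alpha\|}$$

*has exactly one positive root $\alpha_{\rm opt}$. The function $H$ is strictly decreasing on $(0,\alpha_{\rm opt}]$ and strictly increasing on $[\alpha_{\rm opt},\infty)$, so $\alpha_{\rm opt}$ is its unique minimizer.*

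(b) *If $\|g\|>\delta$ and $d\ge\delta$, then $H$ is strictly increasing, so $\alpha_{\rm opt}=0$.*

(c) *If $\|g\|\le\delta$, then $H$ is nonincreasing, and it is strictly decreasing if $0<\|g\|<\delta$. Thus $\alpha=\infty$ is optimal, and the corresponding estimate $\lim_{\alpha\to\infty}f_\alpha$ is zero.*

Part (c) includes the boundary case $\|g\|=\delta$, which BRD leave aside. Strict decrease cannot be claimed for $g=0$, since then $H\equiv0$.

*Proof.* Suppose first that $k\cdot g\le0$ a.e. Then $g\cdot Kh\le0$, and hence $\|g-Kh\|\ge\|g\|$, for all $h\in C$. Therefore $d=\|g\|$, $f_\alpha=0$, and

$$H(\alpha)=\frac{2\|g\|(\delta-\|g\|)}{\alpha}.$$

Case (a) cannot occur, and (b) and (c) are evident.

From now on, let $k\cdot g>0$ on a set of positive measure. By (4),

$$\alpha f_\alpha=\max\bigl(0,\;k\cdot(g-Kf_\alpha)\bigr). \tag{6}$$

This shows that $f_\alpha\ne0$. It also shows that $f_\alpha\ne f_\beta$ for $\alpha\ne\beta$, since $f_\alpha=f_\beta$ would imply $\alpha f_\alpha=\beta f_\alpha$.

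Let $\alpha<\beta$ and $\Delta=\|c_\alpha\|-\|c_\beta\|$. Write (5) with $h=f_\alpha$ at level $\beta$, and subtract the corresponding equality at level $\alpha$:

$$H(\beta)-H(\alpha)\ge\|f_\beta-f_\alpha\|^2+2(\rho(\alpha)-\delta)\Delta . \tag{7}$$

Do the same with $\alpha$ and $\beta$ interchanged. Since $f_\alpha\ne f_\beta$, the two results give

$$\boxed{\;2(\rho(\alpha)-\delta)\,\Delta\;<\;H(\beta)-H(\alpha)\;<\;2(\rho(\beta)-\delta)\,\Delta .\;} \tag{8}$$

Comparison of the outer members yields

$$(\rho(\beta)-\rho(\alpha))\,\Delta>0. \tag{9}$$

If $\Delta\le0$, then $\rho(\beta)=\beta\|c_\beta\|\ge\alpha\|c_\alpha\|=\rho(\alpha)$, contrary to (9). So both factors in (9) are positive, which says that

$$\rho(\alpha)<\rho(\beta)<\frac\beta\alpha\,\rho(\alpha).$$

Hence $\rho$ is strictly increasing and continuous. Moreover, since $\Delta>0$, (8) shows that

$$H\text{ is strictly decreasing where }\rho\le\delta,\text{ and strictly increasing where }\rho\ge\delta. \tag{10}$$

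It remains to find the range of $\rho$. By the definitions of $d$ and $f_\alpha$,

$$d^2\le\rho(\alpha)^2\le\rho(\alpha)^2+\alpha\|f_\alpha\|^2\le\|g-Kh\|^2+\alpha\|h\|^2\qquad(h\in C).$$

Letting $\alpha\to0$ and then taking the infimum over $h$, we get $\rho(\alpha)\to d$. Taking $h=0$, we get $\|f_\alpha\|^2\le\|g\|^2/\alpha$, so $f_\alpha\to0$ and $\rho(\alpha)\to\|g\|$ as $\alpha\to\infty$. Thus $\rho$ is an increasing bijection of $(0,\infty)$ onto $(d,\|g\|)$.

In case (a), $\rho$ passes through $\delta$ exactly once. In case (b), $\rho>\delta$ throughout, and in case (c), $\rho<\delta$ throughout. Each assertion now follows from (10). ∎

## 4. Discussion and an example.

Nothing in this section is needed for the proof of Theorem 3.

**4.1. Comparison with the original proof.** The derivative formulas used by BRD come from their Appendix A (Theorems A1–A4). That appendix assumes that $D$ is an interval, that the kernel is strictly sign regular, and that the $k_i$ are $N$ times differentiable. It works near vectors $c$ for which $k\cdot c$ has only simple roots and is nondegenerate at the ends of $D$. A further argument is needed at any $\alpha$ for which $c_\alpha$ is not such a vector. In addition, the limit of the residual as $\alpha\to0$ is stated in BRD without proof.

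Here (8) takes the place of that appendix, of the formula for $H'$ (their Theorem 3), and of the derivative of the residual. There are no exceptional values of $\alpha$, and the limit at $0$ is proved.

**4.2. The bound on the square error.** BRD arrive at $H$ by supposing that the set where the true solution $f^0$ is positive lies inside the set where $f_\alpha$ is positive. For an upper bound, this supposition is unnecessary. If $f^0\in C$ and $\|g-Kf^0\|\le\delta$, then (5) with $h=f^0$ gives

$$\|f_\alpha-f^0\|^2\le H(\alpha)+\|f^0\|^2\qquad\text{for all }\alpha>0 .$$

The hypothesis concerns the noise actually realized; knowledge of its variance alone does not guarantee it.

**4.3. A geometric reading.** Plot each $h\in C$ as the point $(\|g-Kh\|,\|h\|^2)$ in the plane. By Theorem 2, all these points lie on or above the line

$$\ell_\alpha(r)=-H(\alpha)+2(\delta-r)\|c_\alpha\|,$$

and the point belonging to $f_\alpha$ lies on it. So $-H(\alpha)$ is the height at $r=\delta$ of a supporting line that touches the plotted set at $r=\rho(\alpha)$. In case (a), that height is greatest when the line touches at $\delta$ itself. The link between such trade-off curves and dual vectors is well known; see van den Berg and Friedlander (2008) and Aravkin, Burke and Friedlander (2013).

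**4.4. An example with a corner.** For general continuous kernels, $H'$ need not exist. Let $\phi_1,\phi_2$ be continuous nonnegative functions of unit norm with disjoint supports. Take

$$k_1=\phi_1+\phi_2,\qquad k_2=\phi_2,\qquad g=(2,-1),\qquad\delta=2.$$

Then $d=1$ and $\|g\|=\sqrt5$, so case (a) applies. By (4), $f_\alpha=a\phi_1+b\phi_2$, where $a,b\ge0$ minimize $(a+b-2)^2+(b+1)^2+\alpha(a^2+b^2)$. With $q=\alpha^2+3\alpha+1$, the solution is

$$\begin{aligned}
(a,b)&=\Bigl(\frac2{1+\alpha},\,0\Bigr), & c_\alpha&=\Bigl(\frac2{1+\alpha},\,-\frac1\alpha\Bigr), && \alpha\le1,\\
(a,b)&=\Bigl(\frac{2\alpha+3}{q},\,\frac{\alpha-1}{q}\Bigr), & c_\alpha&=\Bigl(\frac{2\alpha+3}{q},\,-\frac{\alpha+4}{q}\Bigr), && \alpha\ge1.
\end{aligned}$$

Substitution into (3) shows that at $\alpha=1$ the left derivative of $H$ is $3(1-\sqrt2)$ and the right derivative is $\frac{14}{5}(1-\sqrt2)$. This kernel is not strictly sign regular, so it lies outside the appendix of BRD, but it is covered by the proof in §3.
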